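# ON THE OPTIMALITY OF STEADY COMPRESSOR OPERATION IN GAS PIPELINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether constant gas demands are served most cheaply by constant compression ratios. The flow obeys the isothermal Euler equations, and the cost is the compressor power, with no tracking or regularization term. The pressure must stay between bounds whose ratio is at most four.

For a strictly feasible pipeline that needs compression, has one consumer and has nominal Mach numbers at most $1/4$, we prove that no process saves more than a constant against the static optimum, however long the horizon. The turnpike property follows for strictly feasible stationary initial states. If the pipes are coupled by the total pressure, this holds for all admissible entropy solutions, including large shocks and flow reversal. If they are coupled by the pressure, it holds for Lipschitz solutions with slow flow in long pipes. For general graphs we give a sufficient condition on the static multipliers.

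With two consumers the statement is false in general. Periodic processes arbitrarily close to the static optimum can be cheaper, and on suitable pipelines periodic operation reduces the power by an arbitrarily large factor.

*2020 Mathematics Subject Classification.* 35R02, 35Q93, 49N20, 76N25.

*Key words and phrases.* Gas network, compressor power, turnpike property, strict dissipativity, entropy solution, periodic control.

## 1. INTRODUCTION

This paper compares the dynamic and the static optimal control of gas pipeline systems. The network is a graph $G=(V,E)$ with compressor stations at the nodes of a set $V_c\subset V$. The operator pays for the energy

$$J_T=\int_0^T\sum_{v\in V_c}A_v\,Q^v(t)\left[\left(\frac{p_{out,v}(t)}{p_{in,v}(t)}\right)^{R_v}-1\right]dt,\tag{1.1}$$

where $Q^v$ is the mass flow through the station $v$ and $A_v,R_v>0$.

Gugat and Sokolowski [11] studied this cost for the quasilinear isothermal Euler equations. They added a regularization term that penalizes the distance from a reference control. For large weights, and under a structural hypothesis, they showed that optimal controls end at the reference control. They proposed the static optimum as the reference and pointed to the turnpike phenomenon. This leaves open whether the cost (1.1) itself selects the static optimum. The problem is not convex, and pipes can store gas and carry energy in waves, so an oscillating schedule might be cheaper.

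We take constant demands, impose the pressure bounds as constraints, and omit the regularization. The answer then depends on the number of consumers.

- For a pipeline with one consumer and any number of stations, steady operation is globally optimal in the long run, and nearly optimal processes have the turnpike property (Theorem 6.2). We assume strict feasibility, a positive static cost, $p_{\max}\le4p_{\min}$ and moderate stationary Mach numbers. For the turnpike property the initial state is a strictly feasible stationary state. With total pressure coupling the theorem covers entropy solutions of large amplitude. With the pressure coupling of [11] it covers Lipschitz solutions with slow flow in long pipes.
- An arbitrarily small second consumer can destroy even local optimality of the static optimum (Theorem 7.1).
- With two consumers and one station, the quotient of static and periodic cost is unbounded. Periodic operation can also serve demands for which no admissible stationary state exists (Theorem 7.2).

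The main tool is an explicit storage function. We weight the physical energy with the inverse square of the stationary velocity and add a weighted mass. This turns the friction term into a function that is nonnegative on the whole admissible range. Apart from kinetic boundary terms, the only indefinite contribution comes from junctions at which the weight jumps. Theorem 5.2 shows on arbitrary graphs that small jumps are harmless for Lipschitz solutions. Theorem 7.1 exploits a jump that is large compared with the pressure drop.

Earlier turnpike theorems for gas flow use tracking costs. Gugat and Hante [8] treat linear hyperbolic systems. Gugat, Herty, Schuster and Zhou [10] prove an exponential turnpike property for the quasilinear system with one compressor, for small $H^2$ data and a cost that is the squared $H^2$ distance from a prescribed steady state. Our estimate is of integral type, but it is global and concerns the cost (1.1) with active state constraints. For this cost, the static problem is analyzed in [14] by means of convexity in logarithmic variables, which we also use in Lemma 6.3. The dynamic problem is treated numerically in [18]. In a model with finitely many time stages, instationary flows can carry arbitrarily more gas than stationary ones [7]. Periodic solutions of a semilinear model are constructed in [19].

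The passage from strict dissipativity to the turnpike property is standard [1, 6]. The energy serves as a storage function for port-Hamiltonian systems in [17]. Relative energies for gas networks appear in [5], and weighted quadratic Lyapunov functions in [12]. We construct solutions by exchanging the roles of $t$ and $x$, as in [9, 13]. Theorem 7.2 uses a form of valveless pumping, see [15].

## 2. THE ISOTHERMAL EULER EQUATIONS

An edge $e\in E$ is a pipe $[0,L^e]$ with cross-section $S^e>0$ and friction coefficient $k^e>0$ (this is $\theta^e/2$ in [11]). We often omit the index $e$. The gas is ideal and the sound speed is normalized to one, so that $p=\rho$. The flow satisfies

$$\rho_t+q_x=0,\qquad q_t+\Big(\rho+\frac{q^2}{\rho}\Big)_x=-k\,\frac{q|q|}{\rho}.\tag{2.1}$$

Put

$$u=\frac q\rho,\qquad Q=Sq,\qquad h=\log\rho+\frac{u^2}2,\qquad \mathcal E=\frac{\rho u^2}2+\rho\log\rho-\rho .$$

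An *entropy solution* is a bounded weak solution with $\inf\rho>0$ that is continuous in time with values in $L^1$, has strong $L^1$ traces at both ends, and satisfies

$$\mathcal E_t+(qh)_x\le-k|q|u^2\tag{2.2}$$

in distributions. We call a solution *regular* if it is Lipschitz continuous. In that case (2.2) is an equality, and

$$u_t+h_x=-ku|u|.\tag{2.3}$$

Stationary solutions are always understood to be $C^1$ and subsonic, and they are marked by a bar. If $\bar q>0$, then

$$\bar h'=-k\bar u^2,\qquad \bar u'=\frac{k\bar u^3}{1-\bar u^2}.\tag{2.4}$$

For subsonic flow one can prescribe the state at $x=L$ for all times and solve towards $x=0$. We call this solving *sidewise*. For $\varepsilon>0$ write $\log\rho=\varepsilon H$, $u=\varepsilon U$, $\xi=x/L$ and $K=\varepsilon kL$. The Riemann invariants $\mathcal R_\pm=U\pm H$ satisfy

$$\partial_\xi\mathcal R_\pm+\frac{L}{\varepsilon U\pm1}\,\partial_t\mathcal R_\pm=-\frac{K\,U|U|}{\varepsilon U\pm1}.\tag{2.5}$$

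For $|\varepsilon U|<1$ the coefficients are $C^1$ in the unknowns and in $(\varepsilon,L,K)$, even where some of these parameters vanish. We recall two facts from the semi-global $C^1$ theory.

**Lemma 2.1.**

*(i) For each compact family of stationary solutions with $0<\bar u<1$ there are $\delta_0,C,\tau>0$ with the following property. Suppose that on the $\tau$-neighbourhood of an interval $I$ the data at $x=L$ have $C^1$ distance $\delta\le\delta_0$ from a member of the family. Then these data determine a $C^1$ solution on $I\times[0,L]$, whose $C^1$ distance from that member is at most $C\delta$.*

*(ii) Fix a period. The set of parameters $(\varepsilon,L,K)$ and periodic $C^1$ data at $\xi=1$ for which (2.5) has a $C^1$ solution on $\mathbb R\times[0,1]$ with $|\varepsilon U|<1$ is open. The solution is periodic and depends continuously in $C^1$ on the parameters and the data.*

**Proof.** Local existence, uniqueness in domains of determinacy, and continuation under a $C^1$ bound are classical [3, 4, 13]. Along the characteristics, $\mathcal R_\pm$ and $\partial_t\mathcal R_\pm$ solve ordinary differential equations. The right-hand sides for $\partial_t\mathcal R_\pm$ consist of linear and quadratic terms in $\partial_t\mathcal R$ with continuous coefficients. Gronwall's inequality and continuation give (i).

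For (ii), consider any strip on which the perturbed solutions stay in a fixed small $C^1$ neighbourhood of the given one. Gronwall's inequality gives uniform convergence of $\mathcal R$ and of the characteristics. It then gives uniform convergence of $\partial_t\mathcal R$, because the coefficients and the derivative of the given solution are uniformly continuous. Hence the strip extends to $\xi=0$. ∎

## 3. THE NODE CONDITIONS

The pipes are coupled through the *head*

$$y=\log\rho+\chi\,\frac{u^2}2,\qquad\chi\in\{0,1\}.$$

For $\chi=0$ the quantity $e^y$ is the pressure, as in [2, 11]. For $\chi=1$ it is the total pressure, and junctions conserve energy [5, 16]. The pressures in (1.1) and in the constraints are understood as $e^y$. Since $qe^{-y}=ue^{-\chi u^2/2}$, the head and the flow determine a subsonic state smoothly.

Let $\mathfrak s(v,e)$ be $1$ if the pipe $e$ ends at $v$, be $-1$ if it starts at $v$, and be $0$ otherwise. A node $v\notin V_c$ is called *passive*. There all adjacent pipes have the same head $y^v(t)$, and

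$$\sum_e\mathfrak s(v,e)\,Q^e(t,v)=d^v\tag{3.1}$$

with a constant demand $d^v\ge0$. A node with $d^v>0$ is a *consumer*.

A station $v\in V_c$ has one outgoing pipe. Either it has one incoming pipe, which carries the same flow $Q^v$, or it is an *entry* and draws gas at a given constant head $y^v_{in}$. Its control is $z^v=y^v_{out}-y^v_{in}$, and its power is $Q^v\psi_v(z^v)$ with

$$\psi_v(z)=A_v(e^{R_vz}-1).$$

## 4. THE CONSTRAINTS AND THE OPTIMAL CONTROL PROBLEM

We impose

$$y_{\min}\le y^e\le y_{\max},\qquad|u^e|\le M^e,\qquad Q^v\ge0,\qquad0\le z^v\le z^v_{\max}.\tag{4.1}$$

At passive boundary nodes we also require a delivery head $y^v\ge y^v_{del}$, where $y^v_{del}\ge y_{\min}$. Throughout the paper,

$$y_{\max}-y_{\min}\le\log4,\qquad M^e\le1 .$$

A *process* is a family of entropy solutions that satisfies the node conditions and these constraints. The flow may reverse inside the pipes.

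For a given initial state, $\mathcal V(T)$ denotes the infimum of $J_T$ over the class of processes under consideration. The *static problem* is to minimize the power $\bar J=\sum_v\bar Q^v\psi_v(\bar z^v)$ over stationary processes. Its value is $J_*$. A stationary process is *strictly feasible* if all inequality constraints are strict.

Fix a stationary process. A tilde denotes the deviation from it, for example $\tilde y=y-\bar y$. We measure the deviation of the state and of the controls by

$$\operatorname{dist}(t)^2=\sum_{e\in E}\|(\tilde\rho^e,\tilde q^e)(t)\|^2_{L^2(0,L^e)}+\sum_{v\in V_c}Q^v(t)\,\tilde z^v(t)^2 .$$

Define the nominal Mach number and the logarithmic pressure drop of a pipe by

$$m^e=\bar q^e\exp(-y_{\min}),\qquad\Delta^e=\log\frac{\bar\rho^e(0)}{\bar\rho^e(L^e)} .$$

Suppose that $0<m\le1/4$. Then $\bar ue^{-\bar u^2/2}\le1/4$, so $\bar u<1/3$. It follows from (4.1) and (2.4) that, for every process,

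$$\frac m4\le\bar u\le1.06\,m,\qquad\frac17\le\frac\rho{\bar\rho}\le4.3,\qquad\frac{kLm^2}{16}\le\Delta\le\frac32 .\tag{4.2}$$

## 5. A DISSIPATION INEQUALITY FOR GENERAL NETWORKS

Let $\Gamma(u)=u^{-2}-1+\chi$.

**Definition 5.1.** *Prices* for a stationary process with positive flows are functions

$$w^e=\alpha^e\,\Gamma(\bar u^e),\qquad\mu^e=\gamma^e-w^e,$$

with constants $\alpha^e>0$ and $\gamma^e\in\mathbb R$, that have the following properties.

**(P1)** At a passive node $v$ the values $\mu^e(v)$ agree, and for every head that the constraints permit at $v$,
$$\tilde y^v\sum_e\mathfrak s(v,e)\,\bar Q^ew^e(v)\ge0 .$$

**(P2)** At a station, $\mu_{out}-\mu_{in}=\psi_v(\bar z^v)$, and for every permitted pair of heads,
$$w_{out}\,\tilde y_{out}-w_{in}\,\tilde y_{in}\le\psi_v'(\bar z^v)\,\tilde z^v .$$
At an entry we put $w_{in}=\mu_{in}=0$.

One may read $w$ as the marginal price of energy and $\mu$ as that of gas. These are finitely many conditions on the stationary process. For pipelines we derive them from the Karush–Kuhn–Tucker conditions in Lemma 6.4.

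**Theorem 5.2.** *There is an absolute constant $c_0>0$, and for each $N\ge2$ there is a number $\Lambda=\Lambda(N)$, such that the following holds on every graph. Let a stationary process with $0<m^e\le1/4$ for all $e$ have prices. Consider one of two settings.*

*(a) We have $\chi=1$, the price $w$ is continuous at the passive nodes, and all processes are allowed.*

*(b) Only regular processes are allowed. For each passive node $v$ there is a number $w^v$ such that all adjacent pipes satisfy*

$$|w^e(v)-w^v|\le c_0\,\Delta^e\,w^e(v).\tag{5.1}$$

*If $\chi=0$, then in addition*

$$k^eL^e\ge\Lambda,\qquad M^e\le\min\{Nm^e,\,1/\Lambda\}\qquad(e\in E).\tag{5.2}$$

*Then there are $c,C>0$ such that, for all $T>0$ and all allowed processes with arbitrary initial states,*

$$J_T\ \ge\ T\bar J-C+c\int_0^T\operatorname{dist}(t)^2\,dt .\tag{5.3}$$

*In particular, the stationary process is the unique static optimum.*

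The proof uses three lemmas. On each pipe set

$$s=\frac q{\bar q},\qquad r=\frac\rho{\bar\rho},\qquad\Theta=(1+|s|)\big((s-1)^2+(r-1)^2\big),$$

$$\Phi_0=\frac{s^3}{r^2}+2s\log r-3s+2,\qquad\Phi=\Phi_0+(1-\bar u^2)\,\frac{|s|^3-s^3}{r^2}.$$

**Lemma 5.3.** *There are absolute constants $c_1,C_1>0$ such that $\Phi\ge c_1\Theta$ and $|\Phi_0|\le C_1\Theta$ for all $s\in\mathbb R$, $r\in[1/7,4.3]$ and $0\le\bar u\le1/3$.*

**Proof.** For $s>0$,

$$\Phi=\Phi_0=s\Big[\frac{s^2}{r^2}-1-\log\frac{s^2}{r^2}\Big]+2\,\big[s\log s-s+1\big].$$

Both brackets are nonnegative, and both vanish only at $s=r=1$. The Hessian at this point is $\begin{pmatrix}6&-4\\-4&4\end{pmatrix}$, which is positive definite. For $s\le0$ we use $2\log4.3<3$ and obtain

$$\Phi=(1-2\bar u^2)\frac{|s|^3}{r^2}+|s|(3-2\log r)+2\ \ge\ \frac79\,\frac{|s|^3}{r^2}+2 .$$

As $|s|\to\infty$, each of $\Phi$, $|\Phi_0|$ and $\Theta$ is comparable to $|s|^3$. Compactness gives the claim. ∎

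Put $W=\alpha/\bar u^2$ and $\omega=\alpha k/(1-\bar u^2)$. By (2.4), $w'=W'=-2\omega$. Our storage function is

$$\mathcal S(t)=\sum_eS^e\int_0^{L^e}\big[W(\mathcal E-\bar h\rho)+(\gamma-W)\rho\big]\,dx .$$

By (4.1) it is bounded uniformly over all processes. We also define

$$\begin{aligned}
\mathcal D&=\sum_e\bar Q^e\int_0^T\!\!\int_0^{L^e}\omega\,\Phi\,dx\,dt,\\
\mathcal C&=\sum_{v\in V_c}\int_0^TQ^v\big[\psi_v(z^v)-\psi_v(\bar z^v)-\psi_v'(\bar z^v)\tilde z^v\big]\,dt,\\
\mathcal X&=\sum_{v\notin V_c}\int_0^T\tilde y^v\sum_e\mathfrak s(v,e)\,w^e(v)\,\tilde Q^e(t,v)\,dt,\\
\mathcal K&=\frac{1-\chi}2\sum_e\alpha^e\bar Q^e\int_0^T\big[\Phi_0\big]_{x=0}^{x=L^e}\,dt .
\end{aligned}$$

**Lemma 5.4.** *If the stationary process has prices, then every process satisfies*

$$J_T-T\bar J\ \ge\ \mathcal S(T)-\mathcal S(0)+\mathcal D+\mathcal C+\mathcal X+\mathcal K .\tag{5.4}$$

*Equality holds for a regular process along which the inequalities in (P1) and (P2) are equalities.*

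**Proof.** Mass conservation, (2.2) and (2.4) give

$$(\mathcal E-\bar h\rho)_t+(q\tilde h)_x\le-k\big(|q|u^2-q\bar u^2\big).\tag{5.5}$$

Multiply this by $W>0$ and add $(\gamma-W)(\rho_t+\tilde q_x)=0$. With $\Psi=Wq\tilde h+(\gamma-W)\tilde q$ we get

$$\big[W(\mathcal E-\bar h\rho)+(\gamma-W)\rho\big]_t+\Psi_x\le-2\omega q\tilde h-kW\big(|q|u^2-q\bar u^2\big)+2\omega\tilde q .$$

We have $u=\bar us/r$, $\ \tilde h=\log r+\frac{\bar u^2}2(s^2/r^2-1)$ and $kW\bar u^2=\omega(1-\bar u^2)$. Hence the right-hand side equals

$$-\omega\bar q\Big[2s\log r+\bar u^2\Big(\frac{s^3}{r^2}-s\Big)+(1-\bar u^2)\Big(\frac{|s|^3}{r^2}-s\Big)-2(s-1)\Big]=-\omega\bar q\,\Phi .$$

The flux can be written as

$$\Psi=wq\tilde y+\mu\tilde q+\frac{1-\chi}2\,\alpha\bar q\,\Phi_0 .$$

For $\chi=1$ this is the definition. For $\chi=0$ it follows from $w=W-\alpha$ and $s^3/r^2-s=\Phi_0-2s\log r+2(s-1)$.

Now integrate over $[0,T]\times[0,L^e]$, which the strong traces permit. Multiplying by $S^e$ and summing gives

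$$\mathcal S(T)-\mathcal S(0)+\mathcal K+\mathcal D+\sum_{v\in V}\int_0^T\mathcal N^v\,dt\le0,\qquad\mathcal N^v=\sum_e\mathfrak s(v,e)\big(w^eQ^e\tilde y^e+\mu^e\tilde Q^e\big)\Big|_v .$$

At a passive node the terms with $\mu$ cancel by (3.1), and (P1) yields $\mathcal N^v\ge\tilde y^v\sum_e\mathfrak s(v,e)w^e\tilde Q^e$. At a station, (P2) and $Q^v\ge0$ yield

$$\mathcal N^v\ge-Q^v\psi_v'(\bar z^v)\tilde z^v-\psi_v(\bar z^v)\tilde Q^v .$$

The last expression is the integrand of $\mathcal C$ minus the excess power $Q^v\psi_v(z^v)-\bar Q^v\psi_v(\bar z^v)$. This proves (5.4). The only inequalities used were (2.2), (P1) and (P2). ∎

The next lemma is needed only for the pressure coupling.

**Lemma 5.5.** *Suppose that (5.2) holds with some $\Lambda\ge10$. Then every regular process satisfies on each pipe*

$$\int_0^T\big(\Theta(t,0)+\Theta(t,L)\big)\,dt\le\frac{C_2\,k}{\Lambda}\int_0^T\!\!\int_0^L\Theta\,dx\,dt+C .$$

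*Here $C_2$ depends only on $N$, and $C$ is independent of $T$ and of the process.*

**Proof.** Take the interval of length $\ell=\Lambda/k\le L$ at either end of the pipe. Divide $x$ and $t$ by $\ell$ and translate, so that the interval becomes $[0,1]$ and the friction coefficient becomes $\Lambda$. We have $|u|,\bar u\le M\le1/\Lambda$, hence $0\le\bar u'\le2\bar u^2$. Until the last paragraph of the proof all constants are absolute.

The equations read

$$r_t+ur_x+r\tilde u_x=f,\qquad\tilde u_t+u\tilde u_x+\frac{r_x}r=g,$$

where $f=r\tilde u\,\bar u'/\bar u$ and $g=-\tilde u\bar u'-\Lambda(u|u|-\bar u^2)$. Thus $|f|+|g|\le C|\tilde u|$. Put

$$\zeta=|\tilde u|+M|r-1|,\qquad n(t)=\int_0^1r\,dx,\qquad\varrho=r-n,\qquad P=\int_0^x\varrho\,dx',$$

$$B=\zeta(t,0)+\zeta(t,1),\qquad X=\|\zeta(t)\|_{L^2},\qquad Y=\|\varrho(t)\|_{L^2}.$$

The first equation has the form $r_t+(r\tilde u+\bar u(r-1))_x=f+\bar u'(r-1)$. Its flux and its source are $O(\zeta)$. Therefore

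$$|n'|+\|P_t\|_{L^2}\le C(B+X).$$

The second equation has the form $\tilde u_t+(\log(r/n)+\bar u\tilde u+\tilde u^2/2)_x=g+\bar u'\tilde u$. We test it with $P$, which vanishes at both ends. Since $\varrho\log(r/n)\ge\varrho^2/5$,

$$\frac d{dt}\int_0^1\tilde uP\,dx\ge\frac{Y^2}5-CX(B+X+Y).$$

The integral on the left is bounded, so

$$\int Y^2dt\le C\int X(X+B)\,dt+C.\tag{5.6}$$

Next let $\mathcal F=u\tilde u\varrho+n\tilde u^2/2+\varrho-n\log(r/n)$. Since $|u|\le1/10$ and $r,n\in[1/7,4.3]$, this function is comparable to $\tilde u^2+\varrho^2$. The two equations give

$$(\varrho\tilde u)_t+\mathcal F_x=\tilde u(f-n')+\varrho(g+\bar u'\tilde u).$$

Multiply by $2x-1$, integrate, and use (5.6):

$$\int\big(\mathcal F(t,0)+\mathcal F(t,1)\big)\,dt\le C\int X(X+B)\,dt+C .$$

Since $M|r-1|\le|\varrho|+X$, we have $B^2\le C(\mathcal F(t,0)+\mathcal F(t,1)+X^2)$. Young's inequality now gives $\int B^2dt\le C\int X^2dt+C$.

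Finally, $s-1=r-1+r\tilde u/\bar u$ and $M/(4N)\le\bar u\le M$. Hence $\Theta$ is comparable to $\zeta^2/M^2$ with constants that depend only on $N$. Undoing the scaling produces the factor $1/\ell=k/\Lambda$. ∎

**Proof of Theorem 5.2.** Lemma 5.3 and the bound $\psi_v''\ge A_vR_v^2$ on $[0,\infty)$ show that $\mathcal D,\mathcal C\ge0$ and

$$\frac14\mathcal D+\mathcal C\ge c\int_0^T\operatorname{dist}(t)^2\,dt .$$

By Lemma 5.4 it suffices to prove

$$|\mathcal X|+|\mathcal K|\le\frac34\mathcal D+C.\tag{5.7}$$

In setting (a), both $\mathcal X$ and $\mathcal K$ vanish.

Consider setting (b). On each pipe let $\vartheta$ be the affine function of $\log\bar u$ that equals $w^v/w^e(v)-1$ at a passive end $v$ and $0$ at a station. Put $\beta=\vartheta w$. By (5.1) and (4.2) we have $|\vartheta|\le\frac32c_0$ and $|\vartheta'|\le2c_0\bar u'/\bar u$. Since $w\le W$ and $W\bar u'/\bar u=\omega$,

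$$|\beta'|\le5c_0\,\omega,\qquad|\beta|\bar u^2\le\tfrac32c_0\,\alpha .$$

For a regular process (5.5) is an equality, and (2.3) gives $u_t+\tilde h_x=-k(u|u|-\bar u^2)$. Subtract $\bar q$ times this equation from (5.5) and multiply by $\beta$:

$$\big[\beta(\mathcal E-\bar h\rho-\bar qu)\big]_t+(\beta\tilde q\tilde h)_x=\beta'\tilde q\tilde h-k\beta\tilde q\,(u|u|-\bar u^2).\tag{5.8}$$

With absolute constants, $|\tilde q\tilde h|\le C\bar q\,\Theta$, and both $|\tilde q(u|u|-\bar u^2)|$ and $|\tilde q(u^2-\bar u^2)|$ are at most $C\bar q\bar u^2\Theta$. By Lemma 5.3 we can therefore fix $c_0$ so that the right-hand side of (5.8) has modulus at most $\frac12\omega\bar q\Phi$.

At a passive node $w^e+\beta^e=w^v$, so (3.1) gives

$$\sum_e\mathfrak s(v,e)\,w^e\tilde Q^e=-\sum_e\mathfrak s(v,e)\,\beta^e\tilde Q^e .$$

Integrate (5.8) over the network and use $\tilde h=\tilde y+\frac{1-\chi}2(u^2-\bar u^2)$. The boundary terms with $\tilde y$ add up to $-\mathcal X$. Together with $|\Phi_0|\le C_1\Theta$ this yields

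$$|\mathcal X|+|\mathcal K|\le C+\frac12\mathcal D+(1-\chi)\,C_3\sum_e\alpha^e\bar Q^e\int_0^T\big(\Theta(t,0)+\Theta(t,L^e)\big)\,dt$$

with an absolute constant $C_3$. For $\chi=1$ this proves (5.7). For $\chi=0$ we use Lemma 5.5 and $\alpha k\le\omega$ to bound the last term by $C_2C_3\mathcal D/(c_1\Lambda)+C$. The choice $\Lambda=\max\{10,4C_2C_3/c_1\}$ gives (5.7).

Uniqueness of the static optimum follows by applying (5.3) to stationary processes and letting $T\to\infty$. ∎

## 6. WITH ONE CONSUMER STEADY OPERATION IS OPTIMAL

A *pipeline* is a directed path that starts at an entry and ends at a consumer. Its interior nodes are stations or passive nodes. The demands determine the stationary flows $\bar Q^e>0$, and hence the numbers $m^e$.

**Assumption 6.1.** All pipes satisfy $m^e\le1/4$ and $2m^e\le M^e$. A strictly feasible stationary process exists, and $J_*>0$.

By (4.2), the velocity bound is then inactive for all stationary processes.

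**Theorem 6.2.** *Let a pipeline satisfy Assumption 6.1, and consider one of two settings.*

*(a) We have $\chi=1$, the last node is the only consumer, and all processes are allowed.*

*(b) Only regular processes are allowed. If $\chi=0$, then (5.2) holds. At each interior passive node $v$, with outgoing pipe $e$,*

$$d^v\le\frac{c_0}{16}\,k^eL^e(m^e)^2\,\bar Q^e.\tag{6.1}$$

*Then the static optimum exists and is unique, and (5.3) holds with $\bar J=J_*$.*

*Let moreover the initial state be any strictly feasible stationary state. Then there is a constant $C$ such that, for all $T>0$,*

$$|\mathcal V(T)-TJ_*|\le C,$$

*and every allowed process from this state with $J_T\le\mathcal V(T)+1$ satisfies*

$$\int_0^T\operatorname{dist}(t)^2\,dt\le C .$$

*In particular, the set of times with $\operatorname{dist}(t)>\epsilon$ has measure at most $C/\epsilon^2$, whatever the horizon.*

Condition (6.1) holds automatically if there is only one consumer.

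We first write the static problem in coordinates. Number the stations $1,\dots,n$ along the flow, and let $\bar Q_i$ be their flows. Section $i$ consists of the pipes from station $i$ to the next station or to the last node. Let $a_i$ be the head at its start and $b_i=F_i(a_i)$ the head at its end, and let $b_0$ be the entry head.

By (2.4), the stationary head solves the autonomous equation $\bar y'=-k/\Gamma(\bar u)$. On a single pipe, therefore,

$$\frac{\partial\bar y(L)}{\partial\bar y(0)}=\frac{\Gamma(\bar u(0))}{\Gamma(\bar u(L))}=\exp\int_0^L\frac{2k\,dx}{(1-\bar u^2)\,\Gamma(\bar u)} .\tag{6.2}$$

The integrand increases with $\bar u$, and $\bar u$ decreases when $\bar y(0)$ increases. Thus $F_i$ is smooth, increasing and concave on an open half-line, and $F_i(a)<a$.

The static problem is to minimize $\sum_i\bar Q_i\psi_i(a_i-b_{i-1})$ subject to

$$a_i\le y_{\max},\qquad b_i\ge y_{\min}\ \ (i<n),\qquad b_n\ge y_{del},\qquad0\le a_i-b_{i-1}\le z^i_{\max}.\tag{6.3}$$

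Feasible states have $\bar u<1/3$, so the feasible set is compact and a minimizer $\bar a$ exists. The set need not be convex. The next lemma replaces convexity.

**Lemma 6.3.** *Let $\hat a$ be strictly feasible. There are $c>0$ and a Lipschitz curve $a^\sigma$, $0\le\sigma\le1$, from $a^0=\bar a$ to $a^1=\hat a$, such that $a^\sigma$ satisfies every inequality in (6.3) with slack at least $c\sigma$.*

**Proof.** Let $c$ be smaller than all slacks of $\hat a$, and smaller than $a-F_i(a)$ for all $i$ and all $a\in[\min\{\bar a_i,\hat a_i\},y_{\max}]$. Starting from $b_0^\sigma=b_0$, define

$$a_i^\sigma=\max\big\{(1-\sigma)\bar a_i+\sigma\hat a_i,\ b^\sigma_{i-1}+c\sigma\big\},\qquad b_i^\sigma=F_i(a_i^\sigma).$$

This curve is Lipschitz and has the stated end points. Monotonicity and concavity give $b_i^\sigma\ge(1-\sigma)\bar b_i+\sigma\hat b_i$. Hence all lower bounds hold with slack $c\sigma$.

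If the first entry attains the maximum, which is always so for $i=1$, the two upper bounds follow by convex combination. Otherwise $a_i^\sigma-b^\sigma_{i-1}=c\sigma\le z^i_{\max}-c\sigma$. By induction we then also have $a_i^\sigma\le a^\sigma_{i-1}-c+c\sigma\le y_{\max}-c\sigma$. ∎

**Lemma 6.4.** *Under Assumption 6.1, every static optimum has prices for which $\bar Qw$ is continuous at the interior passive nodes. If $b_n\ge y_{del}$ is the only active constraint, the inequality in (P2) is an identity.*

**Proof.** By Lemma 6.3, every accumulation point of $(a^\sigma-\bar a)/\sigma$ as $\sigma\to0$ is a direction in which all active slacks have positive derivative. This is the Mangasarian–Fromovitz condition. So there are nonnegative, complementary multipliers $\xi_i$ for the bounds on $a_i$, $\nu_i$ for the bounds on $b_i$, and $\lambda_i^\pm$ for the upper and lower bounds on $z_i$. With $\kappa_i=\bar Q_i\psi_i'(\bar z_i)+\lambda_i^+-\lambda_i^-$ and $\kappa_{n+1}=0$, they satisfy

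$$\kappa_i+\xi_i=(\kappa_{i+1}+\nu_i)\,F_i'(\bar a_i).$$

Choose real numbers $\alpha^e$ such that $\bar Qw$ equals $\kappa_i+\xi_i$ at the start of section $i$ and is continuous within the section. By (6.2), it equals $\kappa_{i+1}+\nu_i$ at the end. The conditions on $\mu$ determine the constants $\gamma^e$ successively along the path.

The sum in (P1) vanishes at interior nodes and equals $\nu_n$ at the last node, so (P1) holds. At station $i$, with $\nu_0=0$, complementarity gives

$$\bar Q_i(w_{out}\tilde y_{out}-w_{in}\tilde y_{in})=\kappa_i\tilde z+\xi_i\tilde y_{out}-\nu_{i-1}\tilde y_{in}\le\bar Q_i\psi_i'(\bar z_i)\tilde z .$$

Equality holds if the multipliers involved vanish.

It remains to prove $\alpha^e>0$. The sign of $w$ is constant on each section. If $\bar z_i>0$, then $\kappa_i>0$, and $w>0$ on the sections adjacent to station $i$. If $\bar z_i=0$ and $i\ge2$, then

$$y_{\min}\le\bar b_i<\bar a_i=\bar b_{i-1}<\bar a_{i-1}\le y_{\max}.$$

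In this case $\xi_i=\nu_{i-1}=0$, so $w$ is continuous across the station. Since $J_*>0$, some $\bar z_i$ is positive, and positivity spreads to all sections. ∎

The static optimum lies on the boundary of the constraints, so it has to be approached without overshooting.

**Lemma 6.5.** *From each strictly feasible stationary state there starts a $C^1$ process on $[0,\infty)$ with $J_T\le TJ_*+C$ for all $T$.*

**Proof.** Take the curve of Lemma 6.3 that ends at the given state. Let $\tau_*$ exceed by $2$ the sum over all pipes of the times $\tau$ in Lemma 2.1(i). For $0<\delta\le1$ put $\sigma(t)=\exp(-\delta(t-\tau_*)_+)$. Let $b_i(t)$ be the mollification of $t\mapsto b_i^{\sigma(t)}$ with a kernel supported in $[-1,1]$. For $|t-t_0|\le\tau_*$,

$$|b_i(t)-b_i^{\sigma(t_0)}|+|b_i'(t)|\le C\delta\,\sigma(t_0).$$

Prescribe the head $b_i(t)$ at the end of section $i$, and solve sidewise from the last pipe to the first. The flow at the end of each pipe is known from the demands and from the pipe treated before. At a passive node so is the head. The controls are then read off from the heads.

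For small $\delta$, Lemma 2.1(i) applies near every $t_0$, and the local solutions agree by uniqueness. At time $t_0$ the solution differs from the stationary state $a^{\sigma(t_0)}$ by at most $C\delta\sigma(t_0)$. For small $\delta$ this is less than the slack, so all constraints hold. At $t=0$ the solution equals the given state. Its power is $J_*+O(\sigma(t))$, and $\sigma$ is integrable on $[0,\infty)$. ∎

**Proof of Theorem 6.2.** Take the prices of Lemma 6.4. At an interior passive node with incoming pipe $f$ and outgoing pipe $e$, choose $w^v=w^f(v)$. Then

$$\frac{|w^e(v)-w^v|}{w^e(v)}=1-\frac{\bar Q^e}{\bar Q^f}\le\frac{d^v}{\bar Q^e}.$$

In setting (a) this vanishes. In setting (b) it is at most $c_0\Delta^e$, by (6.1) and (4.2). So Theorem 5.2 gives uniqueness and (5.3). Lemma 6.5 gives $\mathcal V(T)\le TJ_*+C$, and the remaining assertions follow by inserting this bound in (5.3). ∎

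**Remark 6.6.** Replace a pipe between two passive nodes by several equal parallel pipes with the same $k$, the same $L$ and the same total cross-section. The prices carry over unchanged. Thus Theorem 5.2 also gives (5.3) for these networks with cycles, including processes that load the parallel pipes unequally.

## 7. WITH TWO CONSUMERS PERIODIC OPERATION CAN BE CHEAPER

At an intermediate consumer the price $w$ jumps upwards. A station upstream can then buy energy at the lower price and send it downstream as a wave.

Consider the pipeline

$$\text{station 1}\xrightarrow{\ 1\ }v^\circ\xrightarrow{\ 2\ }\text{station 2}\xrightarrow{\ 3\ }\text{station 3}\xrightarrow{\ 4\ }\text{last node}.$$

The four pipes are arbitrary, and in this section we index them by subscripts. The stations are identical, with cost function $\psi(z)=A(e^{Rz}-1)$. The demands are $\varepsilon d$ at $v^\circ$ and $\varepsilon$ at the last node. The velocity bounds satisfy $M^e\ge2m^e$. We assume

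$$y_{\min}<y_{in}<y_{del}<y_{\max},\qquad Z:=y_{del}-y_{in}\le z_{\max},\qquad1<1+d<e^{RZ/2}.$$

In particular, $d>0$ may be arbitrarily small.

**Theorem 7.1.** *Let $\chi\in\{0,1\}$ and let $\varepsilon>0$ be sufficiently small. Then this pipeline satisfies Assumption 6.1, and every $C^1$ neighbourhood of a static optimum contains a periodic $C^1$ process with positive flow and mean power less than $J_*$.*

*If the initial state is this static optimum, there is $c>0$ such that $\mathcal V(T)\le(J_*-c)T$ for large $T$. Moreover, all processes with $J_T\le\mathcal V(T)+1$ then satisfy $\int_0^T\operatorname{dist}(t)^2dt\ge cT$.*

**Proof.** *The static optimum.* As $\varepsilon\to0$, the maps $F_i$ tend uniformly to the identity on $[y_{\min},y_{\max}]$. The limit problem is to minimize $(1+d)\psi(z_1)+\psi(z_2)+\psi(z_3)$ subject to $z_1+z_2+z_3\ge Z$ and the remaining bounds. Its unique solution is given by

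$$z_2^*=z_3^*=z_1^*+R^{-1}\log(1+d),\qquad z_1^*+z_2^*+z_3^*=Z .$$

Our assumptions give $z_1^*>0$, and all remaining bounds are strict.

For small $\varepsilon$, a slight increase of $z_3^*$ gives a strictly feasible state. So Assumption 6.1 holds, and by compactness the static optima converge to $z^*$. Hence only the delivery constraint is active. The prices of Lemma 6.4 then equal $\psi'(\bar z_i)$ on the pipe ends at station $i$. Consequently $\alpha^e=O(\varepsilon^2)$ and

$$w_1(v^\circ)-w_2(v^\circ)=-d\,w_1(v^\circ)\longrightarrow-d\,\psi'(z_1^*).\tag{7.1}$$

*The periodic process.* Let $\Omega=\pi/(2L_3)$, and keep pipe 4 stationary. Prescribe $\tilde Q=0$ and $\tilde y=\eta\cos\Omega t$ at the end of pipe 3, and $\tilde y=-\eta\sin\Omega t$ at the end of pipe 2. Solve sidewise through pipes 3, 2 and 1.

For fixed $\varepsilon$ and small $\eta$, Lemma 2.1(i) gives a periodic solution at $C^1$ distance $O(\eta)$ from the optimum. It is a process, since the delivery head is unchanged and the other constraints are inactive. The deviation solves the linearized equations up to an error $O(\eta^2)$. Integration along characteristics shows that it equals $\eta$ times the time-harmonic solution of the linearized problem, up to a uniform error $O(\eta^2)$.

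The linearized equations are

$$\tilde\rho_t+\tilde q_x=0,\qquad\tilde q_t+\big((1-\bar u^2)\tilde\rho+2\bar u\tilde q\big)_x=-2k\bar u\tilde q+k\bar u^2\tilde\rho .$$

At the fixed frequency $\Omega$ they are ordinary differential equations in $x$. As $\varepsilon\to0$, their solution converges to that of

$$\bar\rho\,\tilde y_t+\tilde q_x=0,\qquad\tilde q_t+\bar\rho\,\tilde y_x=0,$$

where $\bar\rho$ is constant on each pipe. In pipe 3 the limit is

$$\tilde y=\cos\Omega t\,\cos\Omega(L_3-x),\qquad\tilde q=-\bar\rho_3\sin\Omega t\,\sin\Omega(L_3-x).$$

So the time mean of $\tilde y\tilde Q$ at the end of pipe 2 is $S_3\bar\rho_3/2$. For the limit system $(\tilde y\tilde q)_x$ is a time derivative. The mean therefore has the same value at $v^\circ$.

*The cost.* Apply Lemma 5.4 over one period. Equality holds, and the storage terms cancel. For $\eta$ small in terms of $\varepsilon$ we have $s>0$ and $\Theta\le C\eta^2/\varepsilon^2$, with $C$ independent of $\varepsilon$. Since $\alpha\bar Q=O(\varepsilon^3)$ and $Q^v=O(\varepsilon)$,

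$$\mathcal D+|\mathcal K|+\mathcal C\le C\varepsilon\eta^2 .$$

The term $\mathcal X$ is computed from (7.1). We obtain

$$\limsup_{\eta\to0}\frac{\text{mean power}-J_*}{\eta^2}\le-\frac12\,d\,\psi'(z_1^*)\,S_3\bar\rho_3+o(1)\qquad(\varepsilon\to0).$$

The right-hand side is negative for small $\varepsilon$.

*Long horizons.* Multiply the prescribed oscillations by a smooth function that switches from $0$ to $1$ at a sufficiently late time. For small $\eta$, Lemma 2.1(i) gives a process that starts at the optimum and eventually equals the periodic one. This proves the bound on $\mathcal V(T)$.

For any process, mass conservation bounds $\int_0^T\tilde Q^v\,dt$ uniformly in $T$. The Cauchy–Schwarz inequality then gives

$$|J_T-TJ_*|\le C+C\Big(T\int_0^T\operatorname{dist}(t)^2dt\Big)^{1/2}.$$

This implies the last assertion, after decreasing $c$. ∎

The pipes in Theorem 7.1 may be chosen so that (5.2) holds. Hence (6.1) can neither be omitted nor be replaced by a fixed bound on $d^v/\bar Q^e$. Away from the static optimum the saving can be much larger.

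**Theorem 7.2.** *Let $\chi\in\{0,1\}$, $A,R>0$ and $0<\delta<1/10$. There is a pipeline with one station, four pipes and two consumers that satisfies Assumption 6.1 and has a periodic $C^1$ process with mean power at most $10\,\delta J_*$.*

*After lowering $z_{\max}$, this process remains admissible while no stationary process exists.*

The first two pipes form a resonator that amplifies a small oscillation at the station. In the third pipe, friction converts the asymmetric oscillation into a gain of mean pressure. The fourth pipe is a buffer.

**Proof.** We use the scaled system (2.5), with scaled head $Y=y/\varepsilon=H+\chi\varepsilon U^2/2$ and scaled flow $j=Q/\varepsilon=Se^{\varepsilon H}U$. We first work at $\varepsilon=0$, where $Y=H$ and $j=SU$. Put

$$\mathsf C_Lf=\tfrac12\big(f(\cdot+L)+f(\cdot-L)\big),\qquad\mathsf D_Lf=\tfrac12\big(f(\cdot+L)-f(\cdot-L)\big).$$

The values $(Y,j)$ at the end of a pipe determine the values at its start. These are

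$$\big(\mathsf C_LY+S^{-1}\mathsf D_Lj,\ \ S\,\mathsf D_LY+\mathsf C_Lj\big)\quad\text{if }K=0,\qquad\big(Y+KU|U|,\ j\big)\quad\text{if }L=0 .$$

*The wave form.* All functions below have period $3$. Let $f$ be a mollification of the function that equals $1$ on $[0,2)$ and $-2$ on $[2,3)$. Then

$$-2\le f\le1,\qquad f(t-1)+f(t)+f(t+1)=0 .$$

For a narrow mollifier, the mean of $\operatorname{sgn}(f-\frac14)|f-\frac14|^{1/2}$ is close to $\frac1{\sqrt3}-\frac12>0$. By uniform approximation there is a trigonometric polynomial $\varphi$ with mean $\varphi_0>0$ such that

$$f_1:=\tfrac14+\varphi|\varphi|\qquad\text{satisfies}\qquad|f_1-f|\le\delta/2 .$$

Since $\sin(2\pi l\sqrt2/3)\ne0$ for all integers $l\ne0$, there is a trigonometric polynomial $g$ with $\mathsf D_{\sqrt2}\,g=\varphi-\varphi_0$.

*The limit network.* For $\eta>0$ take the following pipes.

| pipe | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
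| $S$ | $3$ | $1$ | $\eta^2$ | $\eta$ |
| $L$ | $1/2$ | $1/2$ | $0$ | $\sqrt2$ |
| $K$ | $0$ | $0$ | $1$ | $0$ |

The scaled demands are $4$ between pipes 2 and 3, and $\eta^2\varphi_0$ at the last node. Prescribe $Y=\frac14+\eta g$ at the last node.

At the start of pipe 4 we find $Y=\frac14+O(\eta)$ and $j=\eta^2\varphi$. Thus $U=\varphi$ in pipe 3, and $(Y,j)=(f_1,4)+O(\eta)$ at the end of pipe 2. With $\mathsf C=\mathsf C_{1/2}$ and $\mathsf D=\mathsf D_{1/2}$, the values at the station are, up to $O(\eta)$,

$$Y=\mathsf C^2f_1+\tfrac13\mathsf D^2f_1=\tfrac13\big(f_1(t-1)+f_1(t)+f_1(t+1)\big),$$

$$j=4+4\,\mathsf C\mathsf Df_1=4+f_1(t+1)-f_1(t-1).$$

The first expression has modulus at most $\delta/2$, and the second is at least $1-\delta$. Fix $\eta$ so small that

$$|Y|<\delta\ \text{ and }\ j>0\ \text{ at the station},\qquad Y>\tfrac15\ \text{ at the last node}.\tag{7.2}$$

*The actual network.* Now give $\varepsilon,L_3,K_1,K_2,K_4$ small positive values, and keep the scaled demands and the data at the last node. On compact sets the map $(H,U)\mapsto(Y,j)$ is invertible for small $\varepsilon$, smoothly in $\varepsilon$. We can therefore apply Lemma 2.1(ii) to one pipe after another. This gives a periodic $C^1$ solution of (2.1) and of the node conditions, with positive lengths and friction coefficients. It satisfies (7.2), and $y,u=O(\varepsilon)$. The same argument with $g$ replaced by $0$ gives a stationary solution with $y,u=O(\varepsilon)$ and final head $\varepsilon/4$.

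Choose

$$y_{in}=-\varepsilon\delta,\qquad y_{del}=\varepsilon/5,\qquad y_{\max}=-y_{\min}=\log2,\qquad M^e=z_{\max}=1 .$$

For small $\varepsilon$ the stationary solution is strictly feasible, and the periodic solution is a process with $0<z<2\varepsilon\delta$. Its flow through the station is positive, and the mean of this flow is the total demand $\bar Q$. So its mean power is at most $\bar Q\psi(2\varepsilon\delta)$.

In a stationary process the head decreases along the pipeline, which forces $\bar z>\varepsilon/5$. Thus $J_*>0$ and Assumption 6.1 holds. Since $\psi$ is convex and $\psi(0)=0$,

$$\bar Q\,\psi(2\varepsilon\delta)\le10\,\delta\,\bar Q\,\psi(\varepsilon/5)\le10\,\delta J_* .$$

For the last assertion take $z_{\max}=\varepsilon/5$. ∎

## 8. CONCLUSION

Under the hypotheses of Theorem 6.2, the compressor power alone drives a pipeline with one consumer to its static optimum. For such pipelines this justifies the reference control proposed in [11], and no regularization is needed. With a second consumer the static optimum can be the wrong reference, even for small classical perturbations. Lemma 5.4 identifies the cause as the correlation of head and flow at a node where the price of energy jumps.

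Our turnpike estimate has no exponential rate, and the constants $c_0$ and $\Lambda$ have not been computed. The examples of Section 7 use low loads or strongly differing pipes, so they do not predict the savings in existing networks. It remains open to describe the optimal long-run regime when (5.1) fails.
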